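\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newenvironment{Note}{\par\medskip\noindent\em\small Note: }{\par\medskip}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Tab}{\mathsf{Table}}
\newcommand{\Prog}{\mathsf{Prog}}
\newcommand{\Sw}{\mathsf{Switch}}

\begin{document}

\title{\LARGE\bf The Lower Envelopes of Binary AIFV-$2$ Codes Have
$n^{\Theta(\log n)}$ Pieces in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for constructing optimal binary AIFV-$2$ codes look for the crossing
point of two lower envelopes of lines, with one line for each code tree. That
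point is a highest vertex of a convex polygon $K$. Since there are exponentially
many trees, the algorithms probe $K$ through an oracle and never build it.

This paper asks how many sides $K$ can actually have. For sources with at most
$n$ symbols, the maximum is $n^{\Theta(\log n)}$. The upper bound follows quickly
from known results. For the lower bound we show that every parametric shortest
path problem on an acyclic graph can be reproduced on the boundary of $K$ by a
source of polynomial size.

The same construction gives an obstacle to building these codes as fast as Huffman
codes. Suppose that optimal binary AIFV-$2$ codes for $b$-bit probabilities can be
built in $n^{\gamma}b^{O(1)}$ time, where $\gamma\ge1$. Then, for every
$\epsilon>0$, the minimum weight of a four-term arithmetic progression in arrays
of $N$ polynomially bounded integers can be found in $O(N^{\gamma+\epsilon})$
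time. For $\gamma=1$, the $(\min,+)$-convolution of such arrays could also be
computed in $O(N^{3/2+\epsilon})$ time.
\end{abstract}

\section{INTRODUCTION}

A Huffman code uses one tree and is decoded without delay. Yamamoto, Tsuchihashi
and Honda \cite{YTH} showed that better compression is often possible with two
trees and a delay of two bits. Their codes are now called \emph{binary AIFV-$2$
codes}. These have worst-case redundancy $1/2$ \cite{HYH} and are optimal among
all codes with finitely many code tables and a decoding delay of at most two bits
\cite{HI}.

The first construction \cite{YTH} was iterative. It fixed a penalty $x$ for moving
to the second tree, found the two best trees for that penalty by integer
programming, and then updated $x$. The integer programs were replaced in
\cite{IY} by $O(n^5)$ time dynamic programs, where $n$ is the number of source
symbols.

Golin and Harb \cite{GH} then recast the problem geometrically. Each tree defines a
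line in the variable $x$. The two kinds of tree give two lower envelopes, $E_0$ and
$E_1$, whose crossing point yields an optimal code. The region under both envelopes
is a convex polygon $K$. Binary search or the ellipsoid method finds its top with
$O(b)$ evaluations of the envelopes, where $b$ is the number of bits in each
probability. With the faster dynamic programs of \cite{GH2}, this takes $O(n^3b)$
time. The polygon was later generalized to the \emph{Markov chain polytope}, which
handles codes with more trees \cite{GP,GHZ}.

These methods were designed around a possibility raised in \cite{GH}: for all that
was known, exponentially many trees might appear on the envelopes. It seems not to
have been asked how many really can. One might expect few, because the objective
has a very special form. It is the average codeword length plus $x$ times the
probability of one kind of node.

The main result of this paper (Theorem~\ref{thm:sides}) is that the largest
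possible number of sides of $K$, over sources with at most $n$ symbols, is
$n^{\Theta(\log n)}$. The lower bound holds with $b$ polynomial in $n$. So $K$ is
never exponentially large, but it cannot always be written down in polynomial time.
The upper bound merely combines the dynamic programs with Gusfield's theorem on
parametric shortest paths \cite{Gus}. Our contribution is the converse:
\emph{every} parametric shortest path problem on an acyclic graph can be reproduced
on the boundary of $K$. The graphs of Carstensen \cite{Car} and of Mulmuley and
Shah \cite{MS} then give the lower bound.

Our second result (Theorem~\ref{thm:hard}) concerns the time needed to find just the
top of $K$. An $n^\gamma b^{O(1)}$ time construction of optimal codes, $\gamma\ge1$,
would find the minimum weight of a four-term arithmetic progression, in arrays of
$N$ polynomially bounded integers, in $O(N^{\gamma+\epsilon})$ time for every
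$\epsilon>0$. The obvious algorithm for that problem is quadratic, and we know of
none that is close to linear. Huffman's algorithm takes $n\,b^{O(1)}$ time, so this
is evidence that it has no equally fast AIFV-$2$ counterpart. We know of no earlier
superpolynomial lower bound on the size of $K$, and of no earlier hardness
reduction for AIFV-$2$ codes.

Section~\ref{sec:prelim} gives the definitions and the known results that we use.
Section~\ref{sec:programs} shows that the envelopes can express a class of integer
programs. Section~\ref{sec:sim} builds a small machine out of these programs and
uses it to prove both results. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries and Previous Work}
\label{sec:prelim}

A \emph{source} is a list of positive probabilities $p_1,\dots,p_n$ with sum $1$.
It has \emph{$b$ bits} if each $p_i$ is a multiple of $2^{-b}$.

A \emph{code tree} is a finite binary tree, with edges labelled $0$ and $1$, in
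which the symbols occupy distinct nodes. Each symbol sits at a leaf or at a
\emph{master} node. A master has only a $0$-child, its \emph{slave}, which holds no
symbol and in turn has only a $0$-child. Let $\mathcal T_0$ be the set of code
trees. As in \cite{HYH}, the root may be a master. Let $\mathcal T_1$ be the set of
code trees whose root has two children and whose node ``$0$'' holds no symbol and
has only a $1$-child.

A binary AIFV-$2$ code is a pair $(T_0,T_1)\in\mathcal T_0\times\mathcal T_1$. The
encoder starts in $T_0$. It moves to $T_0$ after using a leaf and to $T_1$ after
using a master. Write $L(T)$ for the average depth of a symbol in $T$, and
$q_0(T)$, $q_1(T)$ for the total probabilities at leaves and at masters. The
\emph{cost} of the code is
\[
\pi_0L(T_0)+\pi_1L(T_1),\qquad\text{where}\quad
\pi_0+\pi_1=1,\quad \pi_0q_1(T_0)=\pi_1q_0(T_1),
\]
with $\pi_0=1$ if $q_1(T_0)=0$.

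\begin{Note}
Definitions differ on whether a tree may have unused leaves or superfluous nodes
with one child. Our lower bounds on tree costs allow both, and the optimal trees
that we exhibit have neither.
\end{Note}

The \emph{$x$-depth} of a symbol at depth $d$ is $d$ if it is at a leaf and $d+x$
if it is at a master. Let $c_x(T)$ be the sum of the $x$-depths, weighted by the
$p_i$. This makes sense for any positive weights, and we set
\[
\Phi(x)=\min_{T\in\mathcal T_0}c_x(T).
\]
For a source, $c_x(T)=L(T)+xq_1(T)$. The envelopes and the polygon of \cite{GH} are
\begin{align*}
E_0(x)&=\min_{T\in\mathcal T_0}\{L(T)+xq_1(T)\}=\Phi(x),\\
E_1(x)&=\min_{T\in\mathcal T_1}\{L(T)-xq_0(T)\}=\min_{T\in\mathcal T_1}c_x(T)-x,\\
K&=\{(x,y): 0\le x\le1,\ 0\le y\le\min(E_0(x),E_1(x))\}.
\end{align*}

\begin{lem}[\cite{YTH,GH}]\label{lem:cross}
If $E_0(x)=E_1(x)$, then this common value is the cost of an optimal code.
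\end{lem}
\begin{proof}
The cost of $(T_0,T_1)$ equals
$\pi_0\bigl(L(T_0)+xq_1(T_0)\bigr)+\pi_1\bigl(L(T_1)-xq_0(T_1)\bigr)$.
This is at least $E_0(x)$, with equality if both trees attain their envelopes at $x$.
\end{proof}

A \emph{parametric graph} is a simple directed acyclic graph with a start vertex, an
end vertex reachable from it, and a weight $\alpha_e+\beta_e\tau$ on each edge $e$.
Its \emph{distance function} maps $\tau$ to the least weight of a path from start to
end. This function is concave and piecewise linear.

\begin{lem}[\cite{IY}, {\cite[Sections 3 and 5]{GH2}}]\label{lem:dp}
On $[0,1]$, each of $E_0$ and $E_1$ is the distance function of a parametric graph
with $O(n^3)$ vertices.
\end{lem}

\begin{thm}[\cite{Gus,Car,MS}; see also \cite{GR}]\label{thm:psp}
The distance function of a parametric graph with $\nu$ vertices has at most
$\nu^{O(\log\nu)}$ linear pieces. For every large $\nu$ there is such a graph whose
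distance function has $\nu^{\Omega(\log\nu)}$ pieces and whose coefficients are
integers with $\nu^{O(1)}$ bits.
\end{thm}

\section{Lower Envelopes and Level Programs}
\label{sec:programs}

A node with two children supplies two nodes to the next level. A master supplies one
node two levels down. A change in the node counts can therefore travel down a tree
in two ways: by doubling, or by a Fibonacci-type recurrence. (Similar recurrences
govern prefix codes with unequal letter costs \cite{BGLR}.) We will choose the
probabilities so as to dictate, level by level, which of the two an optimal tree
follows. The next definition describes what can be dictated.

From here on, intervals of values of integer variables contain only integers. A
function on such an interval is \emph{convex} if its increments are nondecreasing.

\begin{defn}\label{def:program}
A \emph{level program} of length $k\ge1$ and width $W\ge1$ specifies, for each level
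$l=1,\dots,k$,
\begin{itemize}
\item nonempty integer intervals $Y_l,Z_l\subseteq[-W,W]$;
\item a convex function $g_l:Y_l\to\mathbb Q$;
\item an integer $\kappa_l\ge0$. The level is \emph{open} if $\kappa_l=0$ and
\emph{closed} otherwise.
\end{itemize}
A \emph{run} is a choice of integers $w_l,z_l$, with $w_l=z_l=0$ for $l\le0$ and with
$w_k=0$, such that for $1\le l\le k$,
\begin{gather}
z_l\in Z_l,\qquad y_l:=w_l-2w_{l-1}+z_l\in Y_l,\label{eq:y}\\
w_l=w_{l-1}+w_{l-2}-z_l-z_{l-1}\quad\text{if level $l$ is closed.}\label{eq:closed}
\end{gather}
Set $\kappa_l=0$ for all other integers $l$, and define \emph{prices} $\lambda_l>0$ by
\[
\lambda_{k+5}=1+\max_l\kappa_l,\qquad
\lambda_l=2\lambda_{l+1}+\kappa_l\quad(l\in\mathbb Z).
\]
The \emph{cost} of a run is $G=\sum_l g_l(y_l)$ and its \emph{slope} is
$S=\sum_l\lambda_{l+2}z_l$. The \emph{value} of the program is
$V(\tau)=\min(G+\tau S)$, the minimum being over all runs.
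\end{defn}

Throughout the paper, $x_0=7/16$.

\begin{thm}\label{thm:embed}
Consider a level program that has a run, and an integer $R\ge1$. Suppose that $R$,
the $\kappa_l$, and the numerators and a common denominator of the values of the
$g_l$ all have at most $b_0$ bits. Then there are a source with $n=\Theta(k^2W)$
symbols and $b=O(k+b_0+\log W)$ bits, and a real interval $J\subset(0,1)$
containing $x_0$, on which
\[
E_0(x)=\psi(x)+\omega(1-x)\,V(\tau(x)),\qquad E_1(x)=E_0(x)+x_0-x.
\]
Here $\psi$ is affine, $\tau(x)=\omega'(x-x_0)/(1-x)$, the constants $\omega,\omega'$
are positive, and $\tau(J)\supseteq[-R,R]$. The source, $\psi$ and $\omega$ can be
computed with $O(n)$ arithmetic operations on $O(b)$-bit numbers.
\end{thm}

\subsection{Placing an Envelope at the Top of $K$}

We first show that it suffices to control the single function $\Phi$ near $x_0$. Two
heavy symbols then make both envelopes copy it and cross exactly at $x_0$.

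\begin{lem}\label{lem:wrap}
Let $\Phi$ belong to positive integer weights $p_1,\dots,p_n$. Choose $b\ge4$ such
that $\sigma:=2^{-b}\sum_ip_i<1/(20(n+6))$. For the source
$\bigl(\frac9{16},\frac7{16}-\sigma,2^{-b}p_1,\dots,2^{-b}p_n\bigr)$ and all
$x\in[\frac25,\frac12]$,
\[
E_0(x)=1+2\sigma+(x_0-\sigma)x+2^{-b}\Phi(x),\qquad E_1(x)=E_0(x)+x_0-x .
\]
\end{lem}

\begin{proof}
Let $u,v$ be the $x$-depths of the first two symbols, and call $(9u+7v)/16$ the
\emph{head cost}. Call a tree of $\mathcal T_s$ \emph{standard} if
$(u,v)=(1,1+s+x)$. In a standard tree, all other symbols lie in the subtree rooted at
the grandchild of the second symbol. That node has depth $3+s$, and its subtree can be
any code tree. The best standard trees therefore give the two formulas. It remains to
exclude all other trees.

The first two symbols must leave room for the others. So in $\mathcal T_0$ the pairs
$(1,1)$ and $(x,2)$ are impossible, and in $\mathcal T_1$ the pairs $(1,2)$ and $(2,1)$
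are impossible. Also, a symbol at the root forces all others to depth at least $2$,
while a tree of $\mathcal T_1$ has no symbol at depth $0$ and at most one at depth $1$.
Hence a non-standard pair $(u,v)$ is coordinatewise at least one of
\begin{align*}
s=0:&\quad (1+x,1),\quad (1,2),\quad (x,2+x),\quad (2,x);\\
s=1:&\quad (1+x,2),\quad (1,3),\quad (2+x,1),\quad (2,1+x).
\end{align*}
Let $h\le 1.7$ be the standard head cost. The listed pairs exceed it by $\frac1{16}$
times $2x,\ 7-7x,\ 9x-2,\ 2$ when $s=0$, and by $\frac1{16}$ times
$2x,\ 7-7x,\ 2+2x,\ 2$ when $s=1$. Each excess is at least $\frac1{20}$. A non-standard
tree thus has
\[
c_x\ge\Bigl(1-\frac{16\sigma}7\Bigr)\Bigl(h+\frac1{20}\Bigr)\ge h+\frac1{20}-4\sigma .
\]
Since $\Phi(x)\le n\sum_ip_i$, the best standard tree has $c_x\le h+(n+2)\sigma$. This is
smaller, by the choice of $\sigma$.
\end{proof}

\subsection{Proving Theorem \ref{thm:embed}}

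We first choose weights for which the optimal trees at $x_0$ correspond exactly to the
runs. This uses the prices as Lagrange multipliers, in the usual way. We then perturb
the weights to bring in the $g_l$.

Set $U=8W$ and let $D$ be the least integer with $2^D\ge(2k+5)U$. \emph{Level $l$} of a
tree will mean depth $D+l$, so the root is on level $-D$.

\paragraph{Step 1: Counting nodes.}
Call an internal node a \emph{branch node} if it is neither a master holding a symbol nor
the slave of one. Let $L_l$, $M_l$ and $I_l$ count the symbols at leaves, the symbols at
masters and the branch nodes on level $l$. Apart from the root, every node so counted is a
child of a branch node or a grandchild of a master. Therefore
\begin{equation}\label{eq:slack}
r_l:=[l=-D]+2I_{l-1}+M_{l-2}-L_l-M_l-I_l\ \ge0,
\end{equation}
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Conversely, nonnegative
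integers $L_l,M_l,I_l$ $(l\ge-D)$ with finite support and with all $r_l=0$ are the counts
of a code tree. It is built level by level from the root.

\paragraph{Step 2: Charges.}
Charge a symbol of weight $p$
\[
\begin{array}{ll}
(D+l)p+\lambda_l&\text{at a leaf on level }l,\\
(D+l+x_0)p+\lambda_l-\lambda_{l+2}&\text{at a master on level }l.
\end{array}
\]
Multiplying \eqref{eq:slack} by $\lambda_l$ and summing gives, for every tree,
\begin{equation}\label{eq:dual}
c_{x_0}(T)=(\text{sum of the charges})-\lambda_{-D}+\sum_l\kappa_lI_l+\sum_l\lambda_lr_l .
\end{equation}
Define
\[
\theta_l=\frac{\lambda_{l+2}}{x_0},\qquad
\eta_l=\frac{\lambda_l-\lambda_{l+1}-\lambda_{l+2}}{1-x_0}.
\]
For $l\le k$ we have $\lambda_{l+1}\ge16\lambda_{k+5}>16\kappa_l$. So all ratios
$\lambda_l/\lambda_{l+1}$ lie in $[2,\frac{33}{16}]$, and
\[
1\le\frac{\lambda_l-\lambda_{l+1}-\lambda_{l+2}}{\lambda_{l+2}}
\le\frac{33}{16}\cdot\frac{17}{16}-1<\frac97 .
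\]
As $\theta_{l+1}\le\frac87\lambda_{l+2}$, it follows that $\theta_l>\eta_l>\theta_{l+1}$
for all $l$.

Moving a symbol from a leaf on level $l$ to a master on level $l$ changes its charge by
$x_0(p-\theta_l)$. Moving it on to a leaf on level $l+1$ changes the charge by
$(1-x_0)(p-\eta_l)$. Since the thresholds decrease, the places of least charge are as
follows.
\[
\begin{array}{|c|l|}\hline
\text{weight}&\text{places of least charge}\\\hline
\theta_l<p<\eta_{l-1}&\text{leaf on level }l\\
p=\theta_l&\text{leaf on level $l$, or master on level }l\\
\eta_l<p<\theta_l&\text{master on level }l\\
p=\eta_l&\text{master on level $l$, or leaf on level }l+1\\\hline
\end{array}
\]

\paragraph{Step 3: The symbols.}
We start from reference counts. Set
\begin{itemize}
\item $\bar M_l=(k+2-l)U$ for $0\le l\le k+1$;
\item $\bar I_l=2^{D+l}$ for $-D\le l<0$, and $\bar I_0=(k+2)U$;
\item $\bar I_l=U$ for those $1\le l\le k+1$ with $\kappa_l=0$.
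\end{itemize}
All other $\bar M_l,\bar I_l$ are $0$. Define $\bar L_l$ by requiring $r_l=0$. Then
$\bar L_0=2^D-2(k+2)U$, $\bar L_1=(k+3)U-\bar I_1$, and
$\bar L_l=2\bar I_{l-1}+2U-\bar I_l$ for $2\le l\le k+2$, while $\bar L_{k+3}=U$. So
$\bar L_l\ge U$ for $0\le l\le k+3$, and $\bar L_l=0$ otherwise.

Write $Y_l=[y_l^-,y_l^+]$ and $Z_l=[z_l^-,z_l^+]$, taking both to be $\{0\}$ outside
$1\le l\le k$. For every $l$, create
\begin{itemize}
\item $y_l^+-y_l^-$ symbols of weight $\eta_l$, called \emph{$y_l$-symbols};
\item $z_l^+-z_l^-$ symbols of weight $\theta_l$, called \emph{$z_l$-symbols};
\item $\bar M_l+y_l^-+z_l^-$ symbols of weight $(\theta_l+\eta_l)/2$;
\item $\bar L_l-y_{l-1}^+-z_l^+$ symbols of weight $(\eta_{l-1}+\theta_l)/2$.
\end{itemize}
These numbers are nonnegative, and their total is
$\sum_l(\bar L_l+\bar M_l)=\Theta(k^2W)$. The weights involve only the integers
$\lambda_l$ with $l\le k+5$, so they are multiples of $1/126$.

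Call a tree \emph{tight} if every symbol is in a place of least charge, every $r_l$ is
$0$, and $I_l=0$ on every closed level. Let $C$ be the sum of the least charges, minus
$\lambda_{-D}$. By \eqref{eq:dual}, $c_{x_0}(T)\ge C$, with equality exactly when $T$ is
tight.

\paragraph{Step 4: Tight trees correspond to runs.}
Put every symbol in a place of least charge. Let $y_l-y_l^-$ and $z_l-z_l^-$ be the
numbers of $y_l$-symbols and $z_l$-symbols at masters. Then $y_l$ ranges over $Y_l$,
$z_l$ ranges over $Z_l$, and
\[
M_l=\bar M_l+y_l+z_l,\qquad L_l=\bar L_l-y_{l-1}-z_l .
\]
With $i_l=I_l-\bar I_l$, the equations $r_l=0$ become
\begin{equation}\label{eq:dev}
y_l-y_{l-1}-y_{l-2}+i_l-2i_{l-1}=z_{l-2}.
\end{equation}
They determine the $i_l$ from the root down. Set $w_l=0$ for $l\le0$ and
$w_l=2w_{l-1}+y_l-z_l$ for $l>0$, in agreement with \eqref{eq:y}. Substitution shows that
the solution of \eqref{eq:dev} is
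\begin{equation}\label{eq:i}
i_l=-(w_l-w_{l-1}-w_{l-2}+z_l+z_{l-1}).
\end{equation}
On a closed level, $I_l=0$ is therefore the same as \eqref{eq:closed}. For $l\ge k+2$,
\eqref{eq:i} gives $I_l=-2^{l-k-2}w_k$, so a finite tree has $w_k=0$. Thus every tight tree
gives a run.

Conversely, take a run. From $w_k=0$ and $w_{l-1}=(w_l-y_l+z_l)/2$ we get $|w_l|\le2W$, so
$|i_l|\le8W=U$. Moreover $i_l=0$ for $l\le0$, for $l\ge k+2$ and on closed levels. So all
$I_l$ are nonnegative, and Step 1 produces a tight tree. We may freely choose which of the
$y_l$-symbols are at its masters.

In particular, tight trees exist. Every value of $c_{x_0}$ is a multiple of
$1/(126\cdot16)=1/2016$. Hence every other tree has $c_{x_0}\ge C+1/2016$.

\paragraph{Step 5: Perturbing the weights.}
Let $\delta=1/(10^4\lceil C\rceil)$, $\varepsilon=\delta/2^{b_0+1}$ and
$J=[(1-\delta)x_0,(1+\delta)x_0]$. Change the weight of the $j$th $y_l$-symbol to
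\[
\eta_l-\varepsilon\bigl(g_l(y_l^-+j)-g_l(y_l^-+j-1)\bigr).
\]
The word ``tight'' still refers to the old weights. Since $\eta_l\ge1$, every weight is
multiplied by a factor in $[1-\delta,1+\delta]$. So for $x\in J$, the new $c_x(T)$ is the
old $c_{x_0}(T)$ times a factor in $[(1-\delta)^2,(1+\delta)^2]$. Because
\[
(1-\delta)^2\Bigl(C+\frac1{2016}\Bigr)-(1+\delta)^2C=\frac{(1-\delta)^2}{2016}-4\delta C>0,
\]
only tight trees are optimal for $x\in J$.

Fix a run. Moving a $y_l$-symbol from its leaf place to its master place saves $1-x$ times
its weight. By convexity, the new weights are nonincreasing in $j$. So the best tight tree
for this run puts the first $y_l-y_l^-$ of these symbols at masters, and their
perturbations telescope. That tree has
\begin{equation}\label{eq:runcost}
c_x=\psi_0(x)-(1-x)\sum_l\eta_ly_l+x\sum_l\theta_lz_l+\varepsilon(1-x)G .
\end{equation}
Here $\psi_0$ is affine and independent of the run. Explicitly, it is the weighted sum of
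$x$-depths with all $y_l$- and $z_l$-symbols in their leaf places, plus
$\sum_l\bigl((1-x)(\eta_ly_l^--\varepsilon g_l(y_l^-))-x\theta_lz_l^-\bigr)$.

By definition, $\sum_l\theta_lz_l=S/x_0$. Multiplying \eqref{eq:dev} by $\lambda_l$,
summing, and using $\kappa_li_l=0$ gives $\sum_l\eta_ly_l=S/(1-x_0)$. So \eqref{eq:runcost}
equals
\[
\psi_0(x)+\varepsilon(1-x)\bigl(G+\tau(x)S\bigr),\qquad
\tau(x)=\frac{x-x_0}{\varepsilon\,x_0(1-x_0)(1-x)} .
\]
Minimizing over the runs, $\Phi(x)=\psi_0(x)+\varepsilon(1-x)V(\tau(x))$ on $J$. At both
ends of $J$ we have $|\tau(x)|\ge\delta/\varepsilon\ge R$.

Finally, $D=O(\log(kW)+1)$ and successive prices differ by a factor less than $3$. So all
the numbers above, and a common denominator of the weights, have $O(k+b_0+\log W)$ bits.
They are given by explicit formulas that take $O(n)$ operations in total. Scale the weights
to integers and apply Lemma~\ref{lem:wrap} with the least possible $b$. This proves
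Theorem~\ref{thm:embed}.\qed

\section{Simulating Shortest Paths and Progressions with Binary AIFV-$2$ Codes}
\label{sec:sim}

Trees play no further role. It remains to write suitable level programs.

\subsection{A Machine with One Register}

Unless stated otherwise, a level has $Z_l=\{0\}$ and $g_l=0$, and a closed level has
$\kappa_l=1$. A level is \emph{rigid} if $Y_l=Z_l=\{0\}$, which forces $w_l=2w_{l-1}$. It is
\emph{free} if $Y_l=[-W,W]$.

A \emph{gadget} is a list of levels of which the first is open. Number them $1,\dots,r$.
Their constraints involve no earlier variable except $w_0$. A solution with $w_0=2s$ and
$w_r=2s'$ is a \emph{move} $s\to s'$, and we view $s$ as the content of a register. In all
our gadgets, $w_r$ is even whenever $w_0$ is. So a run of a concatenation of gadgets is
just a sequence of moves that starts and ends with $0$ in the register. Costs and slopes
add.

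The \emph{size} of a move is $\max_l|w_l|$. We list the moves of a gadget as though free
levels were unrestricted. The actual width can only remove moves, and it keeps every move
of size at most $(W-2)/3$. We choose $W$ last, large enough to keep the runs that we
exhibit and to contain all the prescribed intervals.

Let $F_j$ be the Fibonacci numbers, with $F_1=F_2=1$ and $F_{-j}=(-1)^{j+1}F_j$. Recall
that $\gcd(F_i,F_j)=F_{\gcd(i,j)}$. So the $F_j$ with $j\ge5$ prime, namely
$5,13,89,\dots$, are odd and pairwise coprime. Call an integer $B\ge2$ \emph{admissible} if
it is a product of powers of these numbers and of $2$.

\begin{lem}\label{lem:arith}
Let $B$ be admissible and let $I$ be an integer interval. There are gadgets whose moves are
exactly the following.
\begin{itemize}
\item $\Mul(B)$: $s\to Bs$, at no cost.
\item $\Div(B)$: $s\to s/B$, at no cost, provided that $B$ divides $s$.
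\item $\Add(I)$: $s\to s+t$ for any $t\in I$, at cost $\xi t$, for a prescribed rational
$\xi$ (by default $0$).
\end{itemize}
The first two have $O(\log B)$ levels and the third has $O(1)$. All moves have size
$O(|s|+|s'|)$.
\end{lem}

\begin{proof}
For $j\ge3$, an open rigid level followed by $j-3$ closed free levels produces
$2s,4s,6s,10s,\dots,2F_js$. Since $F_3=2$, such gadgets combine to give $\Mul(B)$.

Let $\Down_j$ consist of an open free level, $j+1$ closed free levels and a closed rigid
level. Its constraints say that $w_0,\dots,w_{j+3}$ obeys the Fibonacci recurrence and ends
with $s',2s'$. Equivalently, $w_i=F_{i-j}s'$ for all $i$. So its moves are the integer
solutions of $2s=F_{-j}s'$. For example, $\Down_5$ moves $5$ to $2$ through the sequence
$10,-6,4,-2,2,0,2,2,4$.

Now $\Mul(3),\Down_4,\Down_6$ performs $s\to3s\to-2s\to s/2$, and is possible exactly when
$s$ is even. This is $\Div(2)$. For a prime $j\ge5$, $\Down_j$ followed by $\Div(2)$ is
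$\Div(F_j)$, because $F_j$ is odd. These combine to give $\Div(B)$.

For $\Add(I)$, take an open level with $Y=[4\min I,4\max I]$ and $g(y)=\xi y/4$, and then
an open rigid level. The register now holds $4s+y$. Finish with $\Div(4)$.
\end{proof}

Although every $g_l$ is convex, divisibility lets us charge costs that are not.

\begin{lem}\label{lem:table}
Let $B$ be odd and admissible, and let $h:\mathbb Z\to\mathbb Z$ have period $B$. There is
a gadget $\Tab(h)$ with $O(B\log B)$ levels whose moves are $s\to s$, for all $s$, at cost
$h(s)$ and of size $O(B(|s|+1))$. The values of its $g_l$ are multiples of $1/(4B)$.
\end{lem}

\begin{proof}
Let $B'$ be the power of two with $B<B'<2B$. For $0\le c\le B$, let $I_c=[-c,B-1-c]$ and
consider the \emph{probe}
\[
\Mul(B'),\ \Add(I_c),\ \Div(B),\ \Mul(B),\ \Add(-I_c),\ \Div(B').
\]
The first $\Add$ must add the unique $t_c(s)\in I_c$ that is congruent to $-B's$ modulo
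$B$. The second must add some $t'$ for which $B'$ divides $t_c(s)+t'$. Since
$|t_c(s)+t'|<B$, this forces $t'=-t_c(s)$. So the probe restores the register, and through
its first $\Add$ it can charge any multiple of $t_c(s)$.

For $1\le c\le B$,
\[
t_{c-1}(s)-t_c(s)=B\cdot[\,B's\equiv c\ (\mathrm{mod}\ B)\,].
\]
Two probes can therefore charge any given integer when $B's\equiv c\pmod B$, and nothing
otherwise. As $B'$ is invertible modulo $B$, a total of $2B$ probes can charge $h(s)$.
\end{proof}

The next gadget uses the fact that five consecutive terms of a Fibonacci-type sequence
contain, up to sign, a four-term arithmetic progression.

\begin{lem}\label{lem:prog}
Let $H,\Gamma\ge1$ and $\xi$ be integers, and let
$h_0,\dots,h_3:[-H,H]\to[-\Gamma,\Gamma]$ be integer functions. There is a gadget $\Prog$
with six levels and the following moves. Put $d=2s$, choose any $a$ such that
$a,\ a+d,\ a+2d,\ a+3d$ all lie in $[-H,H]$, and move to $s'=5a+13d$ at cost
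\[
\sum_{j=0}^3h_j(a+jd)+232\,\Gamma\,(s^2-\xi s)+3\,\Gamma\,(s'^2-\xi s').
\]
Every move has $|s|,|s'|\le7H$ and size $O(H)$.
\end{lem}

\begin{proof}
Take an open level, four closed levels and an open rigid level. With $w_0=d$ and
$w_1=a+2d$, we obtain $s'=w_5=5a+13d$ and
\[
(y_1,\dots,y_5)=\bigl(a,\ -(a+d),\ -d,\ -(a+2d),\ -(a+3d)\bigr).
\]
Make level $3$ free. On levels $1,2,4,5$ take $Y_l=[-H,H]$, and charge for the term
$t=a+jd$ the amount
\[
h_j(t)+5\Gamma\mu_jt^2,\qquad(\mu_0,\mu_1,\mu_2,\mu_3)=(1,1,1,12).
\]
This is convex, since its second differences are at least $10\Gamma-4\Gamma$.

We have $5(a+jd)=s'+(5j-13)d$. Also $\sum_j\mu_j=15$, $\sum_j\mu_j(5j-13)=0$ and
$\sum_j\mu_j(5j-13)^2=290$. So the cross terms cancel, and
\[
5\sum_j\mu_j(a+jd)^2=3s'^2+58d^2=3s'^2+232s^2 .
\]
Since $232s+3s'=155(a+d)-140a$, the terms in $\xi$ are obtained by adding linear functions
to $g_1$ and $g_2$. The bounds follow from $|d|\le2H/3$ and $s'=5(a+3d)-2d$.
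\end{proof}

All moves so far have slope $0$. A single nonzero $z_l$ would contribute a multiple of
$\lambda_{l+2}$, which is exponentially large and beyond our control. The last gadget makes
two such contributions cancel, leaving a prescribed remainder.

\begin{lem}\label{lem:switch}
For each integer $\beta\ge1$ there is a gadget $\Sw(\beta)$ with five levels that has
exactly one move $s\to16s+t$ for each $t\in\{-3,-1,0,1,2,4\}$, and no others. All have cost
$0$ and size $O(|s|+1)$. The move with $t=0$ has slope $0$, and the move with $t=1$ has
slope $\beta$.
\end{lem}

\begin{proof}
Levels $1$ and $5$ are open and rigid. Levels $2,3,4$ are closed and free, with
$Z_2=[0,1]$, $Z_3=[-2,0]$ and $\kappa_4=\beta$. Then
\[
w_1=4s,\quad w_2=6s-z_2,\quad w_3=10s-2z_2-z_3,\quad s'=w_4=16s-3z_2-2z_3 .
\]
The six pairs $(z_2,z_3)$ give the six listed values of $t$. The pair $(0,0)$ gives $t=0$.
The pair $(1,-2)$ gives $t=1$, and its slope is $\lambda_4-2\lambda_5=\kappa_4=\beta$,
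wherever in the program the gadget stands.
\end{proof}

\subsection{An $n^{\Theta(\log n)}$ Bound on the Number of Sides}

\begin{lem}\label{lem:graph}
Let a parametric graph have vertices $0,\dots,\nu-1$ in topological order, start $0$, end
$\nu-1\ge1$, and integer coefficients with every $\beta_e\ge1$. For each integer $R\ge1$
there is a level program of length $O(\nu^3\log\nu)$ and width $O(\nu^2)$ whose value equals
the distance function for all $|\tau|\le R$. The bit length of its data is polynomial in
$\nu$, $\log R$ and the bit length of the coefficients.
\end{lem}

\begin{proof}
The register will hold the current vertex. Let $H=900\nu$, and let $B$ be the least power
of $5$ above $14H$. All tables below have period $B$. Let $\Gamma$ be a large integer, to be
fixed later. We call a charge of $\Gamma$ a \emph{penalty}.

For an edge $e=(i,j)$, let $\Delta=16(j-i)-1$ and concatenate the following.
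\begin{enumerate}
\item $\Sw(\beta_e)$.
\item A table that charges $0$ at $0,16,\dots,16(\nu-1)$, charges $\alpha_e$ at $16i+1$, and
charges a penalty at every other residue.
\item $\Mul(5)$, and a table that charges $-232\Gamma s^2$ for $|s|\le7H$.
\item $\Prog$ with $\xi=0$ and $h_1=h_2=h_3=0$. The function $h_0$ is $0$ at $0$ and at
$26\Delta$, and is a penalty elsewhere.
\item A table that charges $-3\Gamma s^2$ for $|s|\le7H$, and $\Div(130)$.
\item $\Div(16)$.
\end{enumerate}
Note that $130=2\cdot5\cdot13$ is admissible. By the bounds in Lemma~\ref{lem:prog}, the
quadratic charges in items 3--5 cancel in every run. These three items perform
\[
s\to5s\to130s+5a\to s+a/26 .
\]
So, unless they incur a penalty, they add $0$ or $\Delta$ to the register at no cost. Both
choices are available when $0\le s\le16\nu$, since then
$0\le a\le a+3d\le416\nu+480\nu\le H$.

Suppose that the register holds a vertex $s$ before item 1, and that no penalty is paid. By
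item 2, there are two cases.
\begin{itemize}
\item The switch produces $16s$. As $\Delta\equiv-1\pmod{16}$, item 6 forces the addition of
$0$. The net move is $s\to s$, with cost and slope $0$.
\item We have $s=i$, and the switch produces $16i+1$. Item 6 forces the addition of $\Delta$.
The net move is $i\to j$, with cost $\alpha_e$ and slope $\beta_e$.
\end{itemize}

Concatenate these edge gadgets in nondecreasing order of $i$, and end with
$\Add(\{1-\nu\})$. The runs without penalties then correspond exactly to the paths from $0$
to $\nu-1$, and $G+\tau S$ is the weight of the path. Their moves have size $O(\nu^2)$, so
width $O(\nu^2)$ suffices. Each edge uses $O(\nu\log\nu)$ levels.

The length, the width and the prices do not depend on $\Gamma$. For $|\tau|\le R$, the part
of $G+\tau S$ that does not come from penalties has absolute value at most
$X=\sum_e|\alpha_e|+2R\sum_{l=1}^k\lambda_{l+2}$ in every run. With $\Gamma=2X+1$, no optimal
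run pays a penalty. The bit length of $\Gamma$ is polynomial, as required.
\end{proof}

\begin{thm}\label{thm:sides}
Over all sources with at most $n$ symbols, the maximum number of sides of $K$ is
$n^{\Theta(\log n)}$. The same holds for the number of linear pieces of $E_0$, and of $E_1$,
on $[0,1]$. The lower bounds are attained by sources with $b=n^{O(1)}$ bits.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:dp} and Theorem~\ref{thm:psp}, each envelope has $n^{O(\log n)}$ pieces on
$[0,1]$. All but at most three sides of $K$ lie on distinct such pieces. This proves the
upper bounds.

For the lower bounds, take the graph of Theorem~\ref{thm:psp}. Delete the vertices that lie
on no path from start to end, and number the others topologically. For each edge $e=(i,j)$,
add $(j-i)(1+\max_f|\beta_f|)$ to $\beta_e$. This makes every $\beta_e$ positive. It adds the
same linear function to every path, so the breakpoints of the distance function do not move.
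Since the coefficients are integers, all breakpoints lie in $(-R,R)$ for
$R=1+2\sum_e|\alpha_e|$.

Apply Lemma~\ref{lem:graph} and then Theorem~\ref{thm:embed}. The resulting source has
$O(\nu^9)$ symbols and $\nu^{O(1)}$ bits. The map $\tau(x)$ is increasing, and a piece
$\alpha+\beta\tau$ of $V$ becomes the piece
\[
\psi(x)+\omega\bigl(\alpha(1-x)+\beta\omega'(x-x_0)\bigr)
\]
of $E_0$. Distinct pairs $(\alpha,\beta)$ give distinct lines. So $E_0$ has
$\nu^{\Omega(\log\nu)}$ breakpoints inside $J$, and $E_1$ has the same ones. On $J$, the upper
boundary of $K$ is $E_0(x)+\min(0,x_0-x)$. This is a sum of concave functions, so it keeps
all of these breakpoints. Taking $\nu=\lfloor n^{1/10}\rfloor$ completes the proof.
\end{proof}

\subsection{A Reduction from Minimum-Weight Progressions}

In the \emph{minimum-weight progression problem}, the input is four arrays $A_0,\dots,A_3$,
indexed by $0,\dots,N-1$, whose entries are integers of absolute value $N^{O(1)}$. The output
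is
\[
\min_{a,d}\ \bigl(A_0[a]+A_1[a+d]+A_2[a+2d]+A_3[a+3d]\bigr),
\]
over all integers $a,d$ for which the four indices are in range. With entries $0$ and $1$,
this asks for a progression that meets four given sets in order. The detection of four-term
progressions was studied as a source of hardness in \cite{DFG}.

\begin{thm}\label{thm:hard}
Let $\gamma\ge1$ and $c\ge0$. Suppose that an optimal binary AIFV-$2$ code, or just its cost,
can be computed in $O(n^\gamma b^c)$ time for all sources with $n$ symbols and $b$ bits. Then,
for every $\epsilon>0$, the minimum-weight progression problem can be solved in
$O(N^{\gamma+\epsilon})$ time.
\end{thm}

The gadget $\Prog$ nearly solves the problem by itself. The difficulty is to cancel its
quadratic charges, because a table of period about $N$ has far too many levels. We use the
Chinese Remainder Theorem to replace that table by a few short ones.

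\begin{proof}
Fix a large integer $m$. Implied constants may depend on it. Set $q=\lceil N^{1/m}\rceil$ and
$Q=56q$. Take the first $m$ of the numbers $5,13,89,\dots$ above, and let $P_i$ be the least
power of the $i$th one that exceeds $2mQ$. The $P_i$ are odd, admissible, pairwise coprime and
$O(q)$. Define
\[
P=\prod_iP_i=O(N),\qquad e_i=P/P_i,\qquad H=8q\sum_ie_i .
\]
Then $7H=Q\sum_ie_i<P/2$.

\paragraph{Encoding the indices.}
For $r\in\mathbb Z^m$, write $\langle r\rangle=\sum_ir_ie_i$ and
$\mathrm{ind}(r)=\sum_ir_iq^{i-1}$. Reducing modulo each $P_i$ shows that
\begin{equation}\label{eq:inj}
\langle r\rangle=0\ \text{ and }\ \|r\|_\infty\le16q\quad\Longrightarrow\quad r=0 .
\end{equation}
Let $\Gamma=1+8\max_{j,i}|A_j[i]|$. Define $h_j$ on $[-H,H]$ by
\[
h_j(2\langle r\rangle)=A_j[\mathrm{ind}(r)]\quad\text{whenever }\|r\|_\infty\le4q
\text{ and }0\le\mathrm{ind}(r)<N,
\]
and by $h_j=\Gamma$ everywhere else. By \eqref{eq:inj}, this is well defined.

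Let $\mathrm{OPT}$ be the required minimum. We claim that every progression $t_0,\dots,t_3$ in
$[-H,H]$ satisfies
\begin{equation}\label{eq:sound}
\sum_jh_j(t_j)\ge\mathrm{OPT}.
\end{equation}
If some term equals $\Gamma$, this follows from the choice of $\Gamma$. Otherwise
$t_j=2\langle r^{(j)}\rangle$ with $r^{(j)}$ as above. By \eqref{eq:inj},
$r^{(j)}-2r^{(j+1)}+r^{(j+2)}=0$ for $j=0,1$. So the indices $\mathrm{ind}(r^{(j)})$ form a
progression, and \eqref{eq:sound} follows.

\paragraph{Cancelling the squares.}
For an integer $s$, let $\rho_i(s)$ be the unique integer in $[-Q,P_i-Q-1]$ with
$\rho_i(s)e_i\equiv s\pmod{P_i}$. Set
\[
\rho(s)=\sum_i\rho_i(s)e_i,\qquad \xi=(m+1)P,\qquad \varphi(s)=\xi\rho(s)-\rho(s)^2 .
\]
Expanding the square writes $\varphi$ as a sum of $O(1)$ integer functions, each with a period
$P_i$ or $P_iP_j$. By Lemma~\ref{lem:table}, any integer multiple of $\varphi(s)$ can be
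charged using $O(q^2\log q)$ levels.

Suppose that $|s|\le7H<P/2$. We have $\rho(s)\equiv s\pmod P$ and $-P/2<\rho(s)<mP$. Hence
$\rho(s)\ge s$ and $\rho(s)+s<\xi$, so
\begin{equation}\label{eq:square}
s^2-\xi s+\varphi(s)=\bigl(\rho(s)-s\bigr)\bigl(\xi-\rho(s)-s\bigr)\ge0 .
\end{equation}
If $s=\langle r\rangle$ with $\|r\|_\infty\le Q$, then $\rho_i(s)=r_i$ for all $i$, and equality
holds.

\paragraph{The program.}
Concatenate
\begin{enumerate}
\item $\Add([-H,H])$, followed by tables that charge $232\Gamma\varphi$;
\item $\Prog$, with the above $H$, $\Gamma$, $\xi$ and $h_j$;
\item tables that charge $3\Gamma\varphi$, followed by $\Add([-7H,7H])$.
\end{enumerate}
By Lemma~\ref{lem:prog}, \eqref{eq:sound} and \eqref{eq:square}, every run costs at least
$\mathrm{OPT}$.

Conversely, let $a^*,d^*$ attain $\mathrm{OPT}$. Expanding $a^*$ and $|d^*|$ in base $q$ gives
vectors $u,v$ with $\mathrm{ind}(u)=a^*$, $\mathrm{ind}(v)=d^*$ and
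$\|u\|_\infty,\|v\|_\infty<q$. Load $s=\langle v\rangle$ into the register, and choose
$a=2\langle u\rangle$ in $\Prog$. Then $a+jd=2\langle u+jv\rangle$, so the $h_j$ contribute
exactly $\mathrm{OPT}$. Also $s'=\langle10u+26v\rangle$ and $\|10u+26v\|_\infty\le Q$. So
\eqref{eq:square} is an equality for both $s$ and $s'$. The last $\Add$ returns the register to
$0$. All of these moves have size $O(q^2N)$.

Thus $V(0)=\mathrm{OPT}$ for a program with $k=O(q^2\log q)$, $W=O(q^2N)$ and $b_0=O(\log N)$.

\paragraph{The running time.}
Theorem~\ref{thm:embed}, with $R=1$, gives a source with
\[
n=O(Nq^6\log^2q)=O(N^{1+7/m}),\qquad b=O(N^{3/m}).
\]
The program and the source can be built in $O(nb^2)$ time. The envelopes meet at $x_0$, and
$\tau(x_0)=0$. By Lemma~\ref{lem:cross}, an optimal code has cost
\[
\psi(x_0)+\omega(1-x_0)\,\mathrm{OPT}.
\]
So one call to the assumed algorithm reveals $\mathrm{OPT}$. (If it returns a code, one pass
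over the two trees gives the cost.) The total time is $O(n^\gamma b^{c+2})$, which is
$O(N^{\gamma+\epsilon})$ once $m$ is large enough.
\end{proof}

\begin{cor}\label{cor:conv}
Under the hypothesis of Theorem~\ref{thm:hard}, the $(\min,+)$-convolution of two arrays of $N$
polynomially bounded integers can be computed in $O(N^{1+\gamma/2+\epsilon})$ time, for every
$\epsilon>0$.
\end{cor}

\begin{proof}
Consider testing, for three arrays $X,Y,Z$ of length $N$, whether $X[i]+Y[j]\le Z[i+j]$ whenever
$i+j<N$. By \cite[Theorem 7]{CMWW}, a test running in time $T(N)$ gives a convolution algorithm
running in time $T(\sqrt N)\,N\log^{O(1)}N$.

To perform the test, use arrays of length $4N$ with $A_0[N+2i]=-X[i]$, $A_1[N+i]=Z[i]$ and
$A_2[N+2i]=-Y[i]$ for $0\le i<N$. Make their other entries large, and let $A_3$ be zero. The
progressions that avoid the large entries are $(N+2i,\ N+i+j,\ N+2j,\ N+3j-i)$ with $i+j<N$. So
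the test succeeds exactly when the minimum weight is nonnegative.
\end{proof}

\begin{Note}
Theorem~\ref{thm:hard} and Corollary~\ref{cor:conv} transfer exponents. They do not assert a
quadratic lower bound. Indeed, the conjecture that $(\min,+)$-convolution needs $N^{2-o(1)}$ time
was recently refuted \cite{AVW}. The bound $N^{3/2+\epsilon}$ that would follow from $\gamma=1$
is still far below any that we know of.
\end{Note}

\section{Conclusion and Future Directions}
\label{sec:conc}

We have shown that the polygon of binary AIFV-$2$ codes has $n^{\Theta(\log n)}$ sides in the
worst case. We have also shown that, for algorithms polynomial in $b$, finding its top is at least
as hard as the minimum-weight progression problem, up to an arbitrarily small loss in the exponent.

The first result means that counting sides cannot give a polynomial bound on the number of steps of
the iterative algorithm of \cite{YTH}. It is not a lower bound on that number, since the algorithm
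can skip sides.

Both constructions use deep trees, and hence probabilities with polynomially many bits. Some of this
precision is needed for Theorem~\ref{thm:sides}. The slopes of the envelopes are multiples of
$2^{-b}$ in $[-1,1]$, so $n^{\Omega(\log n)}$ sides require $b=\Omega(\log^2n)$. It would be
interesting to know whether polylogarithmic $b$ suffices, and whether Theorem~\ref{thm:hard} has an
analogue for $b=O(\log n)$.

Another direction is to count the facets of the Markov chain polytope \cite{GP} of AIFV-$m$ codes for
$m>2$. Their trees have several kinds of master node, and so support more recurrences than the two
used here. We do not know whether they can simulate all shortest path problems with $m-1$ parameters.

\begin{thebibliography}{99}

\bibitem{YTH} H.~Yamamoto, M.~Tsuchihashi, and J.~Honda, ``Almost instantaneous fixed-to-variable
length codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, pp.~6432--6443, 2015.

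\bibitem{HYH} W.~Hu, H.~Yamamoto, and J.~Honda, ``Worst-case redundancy of optimal binary AIFV codes
and their extended codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, pp.~5074--5086, 2017.

\bibitem{HI} K.~Hashimoto and K.~Iwata, ``The optimality of AIFV codes in the class of 2-bit delay
decodable codes,'' arXiv:2306.09671, 2023.

\bibitem{IY} K.~Iwata and H.~Yamamoto, ``A dynamic programming algorithm to construct optimal code
trees of AIFV codes,'' in \emph{Proc. ISITA}, pp.~641--645, 2016.

\bibitem{GH} M.~Golin and E.~Harb, ``Polynomial time algorithms for constructing optimal binary
AIFV-2 codes,'' arXiv:2001.11170, 2020. Journal version in \emph{IEEE Trans. Inf. Theory}, vol.~69,
no.~10, pp.~6269--6278, 2023.

\bibitem{GH2} M.~Golin and E.~Harb, ``Speeding up the AIFV-2 dynamic programs by two orders of
magnitude using range minimum queries,'' \emph{Theor. Comput. Sci.}, vol.~865, pp.~99--118, 2021.

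\bibitem{GP} M.~J. Golin and A.~J.~L. Patupat, ``The Markov-chain polytope with applications,''
arXiv:2401.11622, 2024.

\bibitem{GHZ} M.~J. Golin, R.~Hosseini Dolatabadi, and A.~Zamani, ``Better algorithms for
constructing minimum cost Markov chains and AIFV codes,'' arXiv:2405.06831, 2024.

\bibitem{Gus} D.~Gusfield, \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis,
University of California, Berkeley, 1980.

\bibitem{Car} P.~J. Carstensen, \emph{The Complexity of Some Problems in Parametric Linear and
Combinatorial Programming}. PhD thesis, University of Michigan, 1983.

\bibitem{MS} K.~Mulmuley and P.~Shah, ``A lower bound for the shortest path problem,''
\emph{J. Comput. Syst. Sci.}, vol.~63, no.~2, pp.~253--267, 2001.

\bibitem{GR} K.~Gajjar and J.~Radhakrishnan, ``Parametric shortest paths in planar graphs,'' in
\emph{Proc. FOCS}, 2019. arXiv:1811.05115.

\bibitem{BGLR} P.~Bradford, M.~J. Golin, L.~L. Larmore, and W.~Rytter, ``Optimal prefix-free codes
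for unequal letter costs: Dynamic programming with the Monge property,'' \emph{J. Algorithms},
vol.~42, no.~2, pp.~277--303, 2002.

\bibitem{DFG} B.~Dudek, N.~Fischer, G.~Gokaj, C.~Jin, M.~K\"unnemann, X.~Mao, and
M.~Red\v{z}i\'c, ``Classifying identities: Subcubic distributivity checking and hardness from
arithmetic progression detection,'' arXiv:2603.28843, 2026.

\bibitem{CMWW} M.~Cygan, M.~Mucha, K.~W\c{e}grzycki, and M.~W{\l}odarczyk, ``On problems equivalent
to $(\min,+)$-convolution,'' \emph{ACM Trans. Algorithms}, vol.~15, no.~1, 2019. Theorem numbers refer
to arXiv:1702.07669.

\bibitem{AVW} J.~Alman and V.~Vassilevska Williams, ``Truly subquadratic 3SUM and truly subcubic APSP
via triangles in sparse lopsided graphs,'' arXiv:2610.06783, 2026.

\end{thebibliography}

\end{document}
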